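# Data-enabled policy optimization without a signal-to-noise floor under exogenous disturbances, with application to district heating systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Online controllers for district heating systems (DHSs) must learn under a heat demand that is correlated in time and can be far larger than any acceptable probing signal. The regret bound of Yi and Lestas for ADAM-based Data-Enabled Policy Optimization (DeePO) needs bounded disturbances and a large signal-to-noise ratio (SNR), and two of its terms do not vanish with the horizon $T$. We modify the controller and remove both terms and the SNR threshold.

We assume a controllable linear plant, exact state measurements, a stabilizing initial gain, and a disturbance independent of the controller's random numbers. The stepsize must be small and the start-up phase long enough. Then, on an event of high probability, the closed loop is stable and the expected average steady-state regret is $O(1/\sqrt T)$. This holds for every disturbance sequence whose size relative to the probing amplitude grows at most exponentially.

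For disturbances bounded by $\delta$ and a constant probing amplitude $\sigma$, the regret is at most of order
$$\frac{1+\mathrm{SNR}^{-2}\log\big(1+\mathrm{SNR}^2\sqrt T\big)}{T},\qquad \mathrm{SNR}=\sigma/\delta,$$
apart from a start-up cost that is logarithmic in $1/\mathrm{SNR}$ and in the initial state. A scalar lower bound shows that this order is optimal whenever $\mathrm{SNR}\ge e^{-\sqrt T}$, among controllers that keep the state within a fixed multiple of $\delta+\sigma$.

**Highlights**

- Regret vanishes for exogenous disturbances of at most exponential growth.
- Additive probing may decay exponentially, and the disturbance need not have a mean.
- Excitation and closed-loop stability are proved rather than assumed.
- For bounded disturbances, upper and lower bounds match jointly in $T$ and $\mathrm{SNR}\ge e^{-\sqrt T}$.

**Keywords:** District heating systems; Online data-driven control; Policy optimization; Heavy-tailed disturbances; Regret bounds

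## 1. Introduction

Economic dispatch and temperature regulation in a district heating system (DHS) can be posed as one linear quadratic regulator (LQR) problem. Yi and Lestas [1] do so by appending the steady-state optimality conditions to the thermal dynamics. They learn the feedback gain online with Data-Enabled Policy Optimization (DeePO) and Adaptive Moment Estimation (ADAM). Their main result [1, Theorems 3 and 4] has the form
$$\mathrm{Regret}_T\le \frac{d_3}{\sqrt T}+d_4\,\mathrm{SNR}^{-1/2}+2P_{\max}\bar\delta_{\rm noise},\qquad\text{provided }\mathrm{SNR}\ge d_2, \tag{1}$$
where $\bar\delta_{\rm noise}$ bounds the error of a disturbance-covariance estimate. Bounded disturbances, bounded closed-loop signals and persistent excitation are among the hypotheses. Unbounded light-tailed disturbances are left open.

For (1) to be small, the probing must dominate the disturbance at all times. This conflicts with economic operation, because probing moves the network away from its optimal dispatch. We ask how much probing is actually needed.

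### 1.1 Policy optimization under a signal-to-noise condition

The first two terms of (1) come from the analysis of DeePO by Zhao, Dörfler, Chiuso and You [2]. Zhao, Chiuso and Dörfler [3] proved closed-loop stability and linear convergence up to a discounted sum of inverse SNRs. Kang and You [4] and Bhole et al. [5] obtained such guarantees for tracking and for KL-regularized policy iteration. These are the closest results to ours, and each requires an SNR above a plant-dependent threshold at all times.

In [3, 5], the noise level is the sample correlation between the disturbance and the regressors. It decays for independent Gaussian noise, but need not decay for a correlated demand.

### 1.2 Learning under general disturbances

For independent Gaussian noise, certainty equivalence attains cumulative realized-cost regret $\tilde O(\sqrt T)$, which is optimal up to logarithms [6, 7]. Correlating the response with a random input extends identification and control to bounded non-stochastic disturbances [8, 9, 10]. The resulting estimation errors scale with the ratio of disturbance to input amplitude. Instrumental-variable data matrices for the LQR appear in [11].

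For heavy-tailed noise, Yang and Shin [12] analyze single-trajectory least squares under a moment of order greater than two. In static regression, the Huber estimator tolerates arbitrary oblivious noise if enough observations are of moderate size [13]. In a feedback loop, the scale of the observations is itself produced by the disturbance, so a supply of informative samples has to be proved.

### 1.3 Contributions and paper organization

- **Vanishing regret without an SNR threshold.** Theorem 1(a) gives stability and $O(1/\sqrt T)$ expected regret on an event of high probability. The disturbance may be any exogenous sequence, provided its ratio to the probing amplitude grows at most exponentially. This covers Gaussian and Cauchy disturbances with arbitrary dependence in time.
- **The optimal dependence on SNR and horizon.** Theorem 1(b) gives a faster rate for bounded disturbances and constant probing. Theorem 2 matches it for $\mathrm{SNR}\ge e^{-\sqrt T}$, among controllers with a comparable state bound. Theorem 2 also shows that the constant in part (a) must depend on the growth rate.
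- **Exact dispatch together with learning.** If the demand increments and the probing amplitudes tend to zero, the dispatch error vanishes while the gain converges to the optimal one (Corollary 2).

These results concern a modified controller, not Algorithms 1 and 2 of [1]. Several ingredients are borrowed:

- Doubling epochs with exploration of size $N^{-1/4}$ follow [6, 7].
- Randomized gains appear in [14] and, for DeePO, in [15].
- The estimator uses Stein's integration by parts [16] and a bounded score, as in robust regression [13].
- The potential function for ADAM [17] follows [18].
- The lower bound uses the closed-loop identifiability obstruction of [19, 7].

The new steps are the estimator (10) and the excitation bound of Lemma 2, which uses no distributional property of the disturbance.

Sections 2 and 3 give the model and the regret. Section 4 contains the controller and the theorems, Section 5 applies them to DHS operation, and Section 6 concludes. The longer proofs are in the appendices.

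## 2. District heating system model

We use the sampled model of [1]. Temperatures $\mathbf T_k$, heat generation $h^G_k\in\mathbb R^m$ and heat demand $h^L_k$ satisfy
$$\mathbf T_{k+1}=A_T\mathbf T_k+B_Th^G_k+B^L_Th^L_k,\qquad e_k=C_T\mathbf T_k+D_Th^G_k\in\mathbb R^m. \tag{2}$$
The error $e_k$ collects the differences between marginal generation costs and a weighted sum of temperature deviations. By [1, Theorem 1], an equilibrium with $e=0$ is the economically optimal operating point.

Put $x_{k+1}=(\mathbf T_{k+1}-\mathbf T_k;\,e_k)\in\mathbb R^n$ and $u_k=h^G_k-h^G_{k-1}$. Then
$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{3}$$
where
$$A=\begin{bmatrix}A_T&0\\C_T&I\end{bmatrix},\qquad B=\begin{bmatrix}B_T\\D_T\end{bmatrix},\qquad w_k=\begin{bmatrix}B_T^L(h^L_k-h^L_{k-1})\\0\end{bmatrix}.$$
As a difference of demands, $w_k$ is generally correlated in time. Sections 3 and 4 apply to any system of the form (3).

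## 3. Control-oriented formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Theta=[B\ \ A]$. The state is measured exactly.

### 3.1 Cost function and regret

Fix $Q,R\succ0$ and $U\succeq0$. For a stabilizing gain $K$, let
$$P_K=Q+K^\top RK+(A+BK)^\top P_K(A+BK),\qquad C(K)=\operatorname{Tr}(P_KU).$$
Set $C(K)=\infty$ for other gains. The Riccati gain $K^\star$ satisfies $P_{K^\star}\preceq P_K$, and we put $C^\star=C(K^\star)$. In [1], $U$ is the covariance of the aggregated noise. Here it may be unknown and singular.

For inputs $u_k=K_kx_k+p_k$, with $p_k$ an additive probe, define
$$\mathrm{Regret}_T=\frac1T\sum_{k=0}^{T-1}\big(C(K_k)-C^\star\big). \tag{4}$$
This is the steady-state regret of [1, 2], except that the initial data collection is also charged. It measures the quality of the applied gains, not the cost realized along a particular disturbance sequence.

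### 3.2 Standing assumptions

**Assumption 1 (Plant).** $\Theta$ lies in a compact set $\mathcal P$ of controllable pairs, all stabilized by a known gain $K^{\rm init}$. The set $\mathcal P$ may be a single point.

The controller draws independent vectors $\xi_k$, uniform on $[-1,1]^m$. Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$.

**Assumption 2 (Exogenous disturbance).** The sequence $(x_0,w_0,w_1,\dots)$ is independent of $(\xi_k)_{k\ge0}$.

Except in Theorem 2 and Corollary 1, we condition on $(x_0,w)$ and treat it as deterministic.

**Remark 1.** Disturbance and probing are also taken to be independent in [1, Section 3.4.1]. Some such condition is needed. The plant $(A,B)$ with $w_k=Ex_k$ and the plant $(A+E,B)$ with $w_k=0$ produce the same data, but generally have different optimal gains.

## 4. Data-enabled policy optimization with gain dithering

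### 4.1 Epochs and excitation

Choose an integer $N_0$ and probing amplitudes $\sigma_0\ge\sigma_1\ge\dots>0$. Put
$$N_i=2^iN_0,\qquad t_i=2(N_i-N_0),\qquad \varepsilon_i=N_i^{-1/4}.$$
Epoch $i$ consists of the $2N_i$ times $t_i\le k<t_{i+1}$, and $i(k)$ denotes the epoch containing $k$. Given a nominal gain $\bar K_k$, the input in epoch $i$ is
$$u_k=\bar K_kx_k+a_k\xi_k,\qquad a_k=\max\{\sigma_i,\ \varepsilon_i\|x_k\|\}. \tag{5}$$
Equivalently, $u_k=K_kx_k+\sigma_i\xi_k$ with
$$K_k=\bar K_k+(a_k-\sigma_i)\frac{\xi_kx_k^\top}{\|x_k\|^2},\qquad \|K_k-\bar K_k\|_F\le\sqrt m\,\varepsilon_i, \tag{6}$$
where $K_k=\bar K_k$ if $a_k=\sigma_i$. The regret (4) is evaluated at $K_k$, so all excitation beyond $\sigma_i\xi_k$ is charged.

**Assumption 3 (At most exponential growth).** For some $\kappa>0$ and all $i\ge0$,
$$\max\Big\{\sigma_0,\ \|x_0\|,\ \max_{k<t_{i+1}}\|w_k\|\Big\}\le\sigma_i\,e^{\kappa N_i}. \tag{7}$$

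If $\sigma_i\equiv\sigma$ and $\|w_k\|\le\delta$ for some $\delta>0$, we speak of the *bounded case* and put $\mathrm{SNR}=\sigma/\delta$. Then (7) holds with $\kappa=1$ as soon as $N_0\ge\log(\max\{\delta,\|x_0\|\}/\sigma)$.

### 4.2 Covariance parameterization with bounded influence

In the second half of epoch $i$, the nominal gain is frozen at a value $K^{(i)}$. Within one epoch we abbreviate $K=K^{(i)}$, $N=N_i$, $\varepsilon=\varepsilon_i$ and $\sigma=\sigma_i$. Let $\ell=n+1$ and $\mathcal I=\{t_i+N,\dots,t_{i+1}-\ell-1\}$. We estimate
$$G=(G_1;\dots;G_\ell),\qquad G_j=(A+BK)^{j-1}B.$$

Let $\hat\Theta_i=[\hat B\ \ \hat A]$ be the estimate from the previous epoch, with $\hat\Theta_0=0$. Let $G^\circ$ be the matrix $G$ computed from $\hat\Theta_i$.

For $k\in\mathcal I$, put $X_k=(x_{k+1};\dots;x_{k+\ell})$. Its prediction $\hat X_k=(\hat x_1;\dots;\hat x_\ell)$ is defined by $\hat x_0=x_k$ and $\hat x_{j+1}=(\hat A+\hat BK)\hat x_j+\sigma\hat B\xi_{k+j}$. The normalized response is
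$$y_k=\frac{X_k-\chi_k\hat X_k}{a_k},\qquad \chi_k=\mathbf 1\{a_k=\sigma\}. \tag{8}$$
We pass it through the continuously differentiable map
$$\psi(y)=\omega(\|y\|)\,y,\qquad \omega(\nu)=\frac1{1+\sqrt\nu+\sqrt\varepsilon\,\nu}. \tag{9}$$
This map is bounded, which limits the effect of a large disturbance. Its slope is largest near the origin, so a window in which the state collapses receives extra weight.

Let $\xi_{kq}$ be the $q$th entry of $\xi_k$, and let $\tau_{kq}=(1-\xi_{kq}^2)/2$. Write $g_q$ and $g_q^\circ$ for the $q$th columns of $G$ and $G^\circ$. The estimate $\hat G$ has columns
$$\hat g_q=H_q^{-1}\sum_{k\in\mathcal I}\Big(\psi(y_k)\xi_{kq}+\chi_k\tau_{kq}\nabla\psi(y_k)g^\circ_q\Big),\qquad H_q=\sum_{k\in\mathcal I}\tau_{kq}\nabla\psi(y_k). \tag{10}$$
Both sums can be accumulated recursively. The sample covariances of DeePO are replaced by
$$\bar U_0=[I\ \ K\hat G_1\ \cdots\ K\hat G_n],\quad \bar X_0=[0\ \ \hat G_1\ \cdots\ \hat G_n],\quad \bar X_1=[\hat G_1\ \cdots\ \hat G_{n+1}]. \tag{11}$$

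Let $\bar D=(\bar U_0;\bar X_0)$. As in [2], a gain $K'$ is represented by $V=\bar D^\dagger(K';I)$, with data-based closed loop $\bar X_1V$. This is the closed loop of the model $\hat\Theta_{i+1}:=\bar X_1\bar D^\dagger$.

### 4.3 ADAM implementation

The objective in epoch $i\ge1$ is $J_i(K)=\operatorname{Tr}\hat P_K$, where $\hat P_K$ is $P_K$ computed from $\hat\Theta_i$. It involves no estimate of $U$. Its gradient is [20]
$$\nabla J_i(K)=2\big(RK+\hat B^\top\hat P_K(\hat A+\hat BK)\big)\hat\Sigma_K,\qquad \hat\Sigma_K=I+(\hat A+\hat BK)\hat\Sigma_K(\hat A+\hat BK)^\top.$$
We apply ADAM to the gain itself, so no projection is needed.

**Algorithm 1 (Dithered ADAM–DeePO).** Choose $\eta,\epsilon_A>0$ and $\beta_1,\beta_2\in[0,1)$, and set $\bar K_0=K^{\rm init}$. Apply (5) at every time. In epoch $i=0,1,\dots$, do the following.

1. If $i\ge1$, set $\mathbf m_{-1}=\mathbf v_{-1}=0$. For $s=0,\dots,N_i-1$ and $k=t_i+s$, compute $\mathbf g_s=\nabla J_i(\bar K_k)$ and, entrywise,
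$$\begin{aligned}\mathbf m_s&=\beta_1\mathbf m_{s-1}+(1-\beta_1)\mathbf g_s,&\hat{\mathbf m}_s&=\mathbf m_s/(1-\beta_1^{s+1}),\\ \mathbf v_s&=\beta_2\mathbf v_{s-1}+(1-\beta_2)\mathbf g_s\odot\mathbf g_s,&\hat{\mathbf v}_s&=\mathbf v_s/(1-\beta_2^{s+1}),\\ \bar K_{k+1}&=\bar K_k-\eta\,\hat{\mathbf m}_s/(\sqrt{\hat{\mathbf v}_s}+\epsilon_A).\end{aligned} \tag{12}$$
2. At all other times, set $\bar K_{k+1}=\bar K_k$.
3. At the end of the epoch, form $\hat\Theta_{i+1}$ from (10) and (11).

An update whose gradient is undefined is skipped. This never happens on the event in Theorem 1.

### 4.4 Stability and regret guarantees

Assumptions 1–3 hold throughout this subsection. The letter $c\ge1$ denotes constants that may change between occurrences. They depend only on $(\mathcal P,Q,R,K^{\rm init},\beta_1,\epsilon_A,\eta,\kappa)$. In particular, they do not depend on $N_0$, $T$, $U$, $x_0$, $w$ or the $\sigma_i$.

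Put $\Delta_i=\|\hat\Theta_i-\Theta\|$ and $d_i=\|K^{(i)}-K^\star\|_F$. Epoch $i$ is *admissible* if $\Delta_1,\dots,\Delta_i\le\bar r$, where $\bar r$ is given by the next lemma. Admissibility is $\mathcal F_{t_i}$-measurable, and epoch $0$ is always admissible.

**Lemma 1 (Optimization and stability).** There are $\bar r\in(0,1]$, $\eta_0>0$ and $\lambda\in(0,1)$ with the following property. Let $\eta\le\eta_0$ and $N_0\ge c$, and let epoch $i$ be admissible. Whatever values the $\xi_k$ take in this epoch, the gains $K_k$, $k<t_{i+1}$, are stabilizing, bounded by $c$, and satisfy $C(K_k)-C^\star\le c\|U\|\|K_k-K^\star\|_F^2$. For $k\le t_{i+1}$,
$$\|x_k\|\le c\lambda^k\|x_0\|+c\sum_{j<k}\lambda^{k-1-j}\big(\|w_j\|+\sigma_{i(j)}\big). \tag{13}$$
If $i\ge1$ and $k$ is in epoch $i$, then
$$\|\bar K_k-K^\star\|_F\le c(\Delta_i+d_{i-1}),\qquad d_i\le c\Delta_i+\tfrac14d_{i-1}. \tag{14}$$
The constants in this lemma do not depend on $\kappa$.

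Appendix A contains the proof. From now on, $\eta\le\eta_0$ and $N_0\ge c$.

At $\|y\|=\nu$, the symmetric matrix $\nabla\psi(y)$ has tangential eigenvalue $\omega(\nu)$ and radial eigenvalue $h(\nu)=(1+\sqrt\nu/2)\,\omega(\nu)^2$. Hence
$$\|\psi\|\le\varepsilon^{-1/2},\qquad hI\preceq\nabla\psi\preceq\omega I\preceq I,\qquad h(\nu)\ge\frac{\omega(\nu)}{2+2\sqrt{\varepsilon\nu}},\qquad \omega\le4h+\sqrt\varepsilon. \tag{15}$$
The last inequality follows from the preceding one if $\nu\le1/\varepsilon$, and from $\omega(\nu)\le\nu^{-1/2}$ otherwise.

The next lemma replaces the assumption of persistent excitation.

**Lemma 2 (Excitation).** In an admissible epoch $i$, with probability at least $1-(m+1)e^{-N}$ given $\mathcal F_{t_i}$, every $q$ satisfies
$$S_q:=\sum_{k\in\mathcal I}\tau_{kq}h(\|y_k\|)\ge\frac{\sqrt\varepsilon\,N}{c},\qquad \sum_{k\in\mathcal I}\tau_{kq}\ge\frac Nc. \tag{16}$$

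Appendix B contains the proof. A window is uninformative only if the state grows sharply during it. By (7), sustained sharp growth must be offset by collapses, and the extra weight given to collapses makes up for the lost windows.

In the bounded case, call epoch $i$ *quiet* if $N_i\ge c_*\max\{N_0,\mathrm{SNR}^{-4}\}$, where $c_*\ge2$ is a constant fixed in Appendix C. Outside the bounded case, no epoch is called quiet.

**Lemma 3 (Estimation).** There is a constant $\theta>0$ with the following property. In each admissible epoch $i$, there is an $\mathcal F_{t_{i+1}}$-measurable $\zeta_i\ge0$ with $\mathbb P(\zeta_i>s\mid\mathcal F_{t_i})\le ce^{-s/c}$ for all $s\ge0$. If (16) holds and $\zeta_i\le\theta\sqrt{N_i}$, then
$$\Delta_{i+1}\le\min\big\{\bar r,\ c\,\varepsilon_i(1+\sqrt{\zeta_i})\big\}. \tag{17}$$
If the epoch is also quiet, then $K_k=\bar K_k$ throughout it, and
$$\Delta_{i+1}\le\frac{c\sqrt{\zeta_i}}{\mathrm{SNR}\sqrt{N_i}}+\frac14\Delta_i. \tag{18}$$

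Appendix C contains the proof. To state the main result, define
$$\Lambda_T=\mathrm{SNR}^{-2}\log\big(1+\mathrm{SNR}^2\sqrt T\big)\le\sqrt T.$$

**Theorem 1.** Let Assumptions 1–3 hold. Run Algorithm 1 with $\eta\in(0,\eta_0]$ and $N_0\ge c$. There is an event $\Omega$, with $\mathbb P(\Omega)\ge1-e^{-\sqrt{N_0}/c}$, on which every $K_k$ is stabilizing and (13) holds for all $k$. Moreover:

(a) $K_k\to K^\star$ almost surely on $\Omega$, and for every $T\ge1$,
$$\mathbb E[\mathbf 1_\Omega\,\mathrm{Regret}_T]\le c\|U\|\Big(\frac{N_0}T+\frac1{\sqrt T}\Big). \tag{19}$$

(b) In the bounded case, for every $T\ge1$,
$$\mathbb E[\mathbf 1_\Omega\,\mathrm{Regret}_T]\le c\|U\|\,\frac{N_0+\Lambda_T}{T}. \tag{20}$$

Appendix D contains the proof. Neither bound has a constant term. At any fixed positive SNR, (20) is $O(\log T/T)$. At low SNR, it changes from $T^{-1/2}$ to this faster rate near $T=\mathrm{SNR}^{-4}$. The size of the disturbance enters the design only through the choice of $N_0$.

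**Remark 2.** In (1), the SNR is $\gamma/\delta$, where $\gamma$ is the excitation level of the whole input. With bounded gains, (13) gives $\limsup_k\|u_k\|\le c(\sigma+\delta)$, so $\gamma/\delta\le c(1+\sigma/\delta)$. For such a loop, the second term of (1) is therefore at least a constant multiple of $(1+\sigma/\delta)^{-1/2}$ at every horizon.

### 4.5 Lower bounds

Consider the scalar plants
$$B=b\in[\tfrac14,\tfrac12],\qquad A=\alpha(b):=\sqrt{\tfrac12+b^2},\qquad Q=R=1,\qquad x_0=0, \tag{21}$$
with $U>0$. They satisfy Assumption 1 with $K^{\rm init}=0$. Let the $w_k$ be independent, with density $\delta_k^{-1}\cos^2(\pi w/(2\delta_k))$ on $[-\delta_k,\delta_k]$.

A *controller with probing amplitude $\sigma$* is any rule $u_k=K_kx_k+p_k$ with $|p_k|\le\sigma$, in which $(K_k,p_k)$ is a function of $x_0,\dots,x_k$ and an independent random seed. It may know everything except $b$.

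**Theorem 2.** For every $M\ge1$ there is $c_M>0$, depending only on $M$, with the following property. Fix $T\ge1$, $\sigma,\delta>0$ and a controller with probing amplitude $\sigma$. For each $b$, let $\Omega_b$ be an event with $\mathbb P_b(\Omega_b)\ge7/8$.

(a) If $\delta_k\equiv\delta$, and $|x_k|\le M(\delta+\sigma)$ on $\Omega_b$ for all $k<T$ and all $b$, then
$$\sup_b\mathbb E_b[\mathbf 1_{\Omega_b}\mathrm{Regret}_T]\ge c_MU\,\frac{1+\Lambda_T}{T}.$$

(b) Let $\delta_k=\delta\varrho^k$ with $2\le\varrho\le\sqrt T$, and let $\sigma\le\delta$. If $|x_k|\le M\delta\varrho^{k-1}$ on $\Omega_b$ for all $k<T$ and all $b$, then
$$\sup_b\mathbb E_b[\mathbf 1_{\Omega_b}\mathrm{Regret}_T]\ge c_MU\,\frac{\varrho}{\sqrt T}.$$

Appendix E contains the proof. Both state bounds follow from (13), with $M$ independent of $\sigma$, $\delta$ and $\varrho$.

To compare part (a) with (20), take $\kappa=1$ and $N_0=\lceil\max\{c,\log(1/\mathrm{SNR})\}\rceil$. If $\mathrm{SNR}\ge e^{-\sqrt T}$, then
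$$\log(1/\mathrm{SNR})\le\min\{\sqrt T,\mathrm{SNR}^{-2}\}\le\Lambda_T/\log2.$$
The two bounds then agree up to a constant factor. Part (b) shows that the constant in (19) cannot be independent of $\kappa$.

## 5. Implications for DHS operation

### 5.1 Unbounded and heavy-tailed demand

The first consequence gives, for the modified controller, the extension to light tails raised in [1]. It also covers distributions with no mean.

**Corollary 1.** Let Assumptions 1 and 2 hold. Let the $w_k$ be identically distributed, with arbitrary dependence, and suppose that $W=\log(1+\|w_0\|)$ has finite mean. Take $\sigma_i=e^{-N_i}$, $\eta\le\eta_0$ and $N_0\ge c$. Then (13) and the conclusions of Theorem 1(a) hold, with $\kappa=2$, on an event of probability at least
$$1-e^{-\sqrt{N_0}/c}-\mathbb P(\|x_0\|>e^{N_0})-4\,\mathbb E[W\mathbf 1\{W>N_0\}].$$
This probability tends to one as $N_0\to\infty$.

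*Proof.* Condition (7) holds if $\|x_0\|\le e^{N_0}$ and $\|w_k\|\le e^{N_{i(k)}}$ for all $k$. The second requirement fails with probability at most $\sum_i2N_i\mathbb P(W>N_i)\le4\mathbb E[W\mathbf 1\{W>N_0\}]$. Apply Theorem 1 conditionally on $(x_0,w)$. ∎

### 5.2 Convergence to the optimal operating point

Let $(\mathbf T_k^\star,h_k^{G\star})$ be the equilibrium of (2) with $e=0$ for the demand $h_k^L$.

**Corollary 2.** Apply Theorem 1 to the DHS of Section 2. Suppose that $\sigma_i\to0$ and $h^L_k-h^L_{k-1}\to0$. Then, almost surely on $\Omega$,
$$\mathbf T_k-\mathbf T_k^\star\to0,\qquad h^G_k-h_k^{G\star}\to0,\qquad K_k\to K^\star.$$

*Proof.* Controllability implies that $[A-I\ \ B]$ has full row rank. Deleting its $m$ zero columns shows that the square matrix $F=\begin{bmatrix}A_T-I&B_T\\C_T&D_T\end{bmatrix}$ is invertible. Thus the equilibrium exists and is unique, and (2) gives $x_{k+1}=F(\mathbf T_k-\mathbf T_k^\star;\,h_k^G-h_k^{G\star})$. By (13), $x_k\to0$. The last limit is Theorem 1(a). ∎

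## 6. Conclusion

Under an exogenous disturbance, the SNR threshold and both non-vanishing terms of (1) can be removed by changing the excitation and the data matrices. Exponentially small additive probing suffices for $O(1/\sqrt T)$ regret. For bounded disturbances and $\mathrm{SNR}\ge e^{-\sqrt T}$, Theorems 1 and 2 determine how much a constant probing amplitude improves this rate.

The constants are not optimized and can be large, and no simulations are reported. The analysis uses exact state measurements and a time-invariant plant. Sensor noise and varying mass flows are not covered.

## Appendix A. Proof of Lemma 1

**Uniform bounds.** Let $f(K)=\operatorname{Tr}P_K$, and let $\mathcal K$ be the set of stabilizing gains with $f(K)\le f(K^{\rm init})+2$.

The set of pairs $(\Theta,K)$ with $\Theta\in\mathcal P$ and $K\in\mathcal K$ is compact. Indeed, $K^\top RK\preceq P_K$ bounds $K$. A limit of bounded Lyapunov solutions is again a positive definite solution, so limiting gains are stabilizing.

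The matrix $P_K$ is smooth in $(\Theta,K)$ wherever the closed loop is stable. The Riccati gain is locally Lipschitz in $\Theta$ near a controllable pair [6]. Hence there are positive $r_1,\bar r,\bar g,L$, uniform over $\mathcal P$, with the following properties.

Let $\mathcal K'$ be the closed $r_1$-neighborhood of $\mathcal K$ in the Frobenius norm. Let $J$ be the objective of a model with $\|\hat\Theta-\Theta\|\le\bar r$, with minimizer $\hat K^\star$ and minimum $J^\star$. Then all gains in $\mathcal K'$ stabilize both models, and on $\mathcal K'$,
$$|J-f|\le\tfrac13,\qquad\|\nabla J\|_F\le\bar g,\qquad\|\nabla^2J\|\le L.$$
Also, $\|\hat K^\star-K^\star\|_F\le c\|\hat\Theta-\Theta\|$.

We use two standard facts for stabilizing $K$ [20]:
$$J(K)-J^\star=\operatorname{Tr}\big(\hat\Sigma_K(K-\hat K^\star)^\top(R+\hat B^\top\hat P_{\hat K^\star}\hat B)(K-\hat K^\star)\big),$$
$$J(K)-J^\star\le\frac{\|\hat\Sigma_{\hat K^\star}\|}{\lambda_{\min}(R)}\|\nabla J(K)\|_F^2.$$
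Thus $J-J^\star$ is comparable to $\|K-\hat K^\star\|_F^2$ on $\mathcal K'$. Taking $\hat\Theta=\Theta$ and using $P_K\succeq P_{K^\star}$ gives, on $\mathcal K'$,
$$C(K)-C^\star\le\|U\|\big(f(K)-f(K^\star)\big)\le c\|U\|\|K-K^\star\|_F^2.$$

**ADAM.** Suppose that $\Delta_i\le\bar r$ and $f(K^{(i-1)})\le f(K^{\rm init})+1$. The second condition holds for $i=1$. Write $J=J_i$ and $Z_s=\bar K_{t_i+s}$. Require
$$\eta\le\epsilon_A\min\{r_1/\bar g,\ (1-\beta_1)/(2L)\}.$$

Assume inductively that $Z_0,\dots,Z_s\in\mathcal K$. The corrected moments are convex combinations of past gradients and of their squares. Hence $\|Z_{s+1}-Z_s\|_F\le\eta\bar g/\epsilon_A$, and the segment from $Z_s$ to $Z_{s+1}$ lies in $\mathcal K'$. The entries of $D=1/(\sqrt{\hat{\mathbf v}_s}+\epsilon_A)$ lie in $[1/(\bar g+\epsilon_A),1/\epsilon_A]$.

Put $\|Y\|_D^2=\langle Y,D\odot Y\rangle$ and $E_s=\hat{\mathbf m}_s-\mathbf g_s$, so that $E_0=0$. Smoothness and polarization give
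$$J(Z_{s+1})\le J(Z_s)-\frac\eta2\big(\|\mathbf g_s\|_D^2+\|\hat{\mathbf m}_s\|_D^2-\|E_s\|_D^2\big)+\frac L2\|Z_{s+1}-Z_s\|_F^2.$$
Moreover, $E_{s+1}=\beta'(E_s+\mathbf g_s-\mathbf g_{s+1})$ with $\beta'=\beta_1(1-\beta_1^{s+1})/(1-\beta_1^{s+2})\le\beta_1$. By convexity of the square,
$$\|E_{s+1}\|_F^2\le\beta_1\|E_s\|_F^2+\frac{L^2}{1-\beta_1}\|Z_{s+1}-Z_s\|_F^2.$$

Define
$$\Phi_s=J(Z_s)-J^\star+\frac{\eta}{\epsilon_A(1-\beta_1)}\|E_s\|_F^2.$$
We have $\|Z_{s+1}-Z_s\|_F^2\le\eta^2\|\hat{\mathbf m}_s\|_D^2/\epsilon_A$. By the stepsize condition, each of the two step-length terms contributes at most $\frac\eta4\|\hat{\mathbf m}_s\|_D^2$ to $\Phi_{s+1}$. Therefore
$$\Phi_{s+1}\le\Phi_s-\frac{\eta\|\mathbf g_s\|_F^2}{2(\bar g+\epsilon_A)}-\frac{\eta\|E_s\|_F^2}{2\epsilon_A}\le(1-1/c)\Phi_s.$$
In particular, $J(Z_{s+1})\le J(Z_0)$. So $f(Z_{s+1})\le f(Z_0)+2/3$ and $Z_{s+1}\in\mathcal K$, which closes the induction on $s$.

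It follows that $\|Z_s-\hat K^\star\|_F^2\le c(1-1/c)^s\|Z_0-\hat K^\star\|_F^2$. This gives (14) for $N_0\ge c$. For such $N_0$ we also have $J(K^{(i)})\le J^\star+1/3\le J(K^\star)+1/3$. Hence $f(K^{(i)})\le f(K^\star)+1\le f(K^{\rm init})+1$, which closes the induction on epochs.

**Stability.** Let $|x|_k=(x^\top P_{\bar K_k}x)^{1/2}$. These norms are uniformly equivalent to the Euclidean norm. The Lyapunov equation gives $|(A+B\bar K_k)x|_k\le(1-3\vartheta)|x|_k$ for a uniform $\vartheta\in(0,1/3)$.

Consecutive nominal gains differ by at most $\eta\bar g/\epsilon_A$, so $|x|_{k+1}\le(1+\vartheta)|x|_k$ if $\eta_0$ is small. For $N_0\ge c$, (6) gives $K_k\in\mathcal K'$ and $|B(K_k-\bar K_k)x|_k\le\vartheta|x|_k$. Thus
$$|x_{k+1}|_{k+1}\le(1-\vartheta)|x_k|_k+c(\|w_k\|+\sigma_{i(k)}),$$
and (13) follows with $\lambda=1-\vartheta$. ∎

## Appendix B. Proof of Lemma 2

All probabilities are conditional on $\mathcal F_{t_i}$. We may assume $N\ge2\ell$, so that $|\mathcal I|=N-\ell\ge N/2$.

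**Step 1: two logarithmic sums.** Let $Y_k=\max\{0,\log(a_k/\|x_{k+1}\|)\}$. The vector $x_{k+1}/a_k$ equals $B\xi_k$ plus an $\mathcal F_k$-measurable vector. By Assumption 1, some entry of $B$ has modulus at least $1/c$.

We have $\sup_z\frac12\int_{-1}^1|z+s|^{-1/2}ds=2$. Integrating over the corresponding entry of $\xi_k$ therefore gives $\mathbb E[e^{Y_k/2}\mid\mathcal F_k]\le c$. Also, $\mathbb E\,\tau_{kq}^{-1/2}=\pi/\sqrt2$.

Iterated conditioning and Markov's inequality now show that, with probability at least $1-(m+1)e^{-N}$,
$$\sum_{k\in\mathcal I}Y_k\le cN,\qquad\sum_{k\in\mathcal I}\log(1/\tau_{kq})\le cN\quad\text{for all }q. \tag{22}$$
The rest of the argument is deterministic on this event. Jensen's inequality gives the second part of (16).

**Step 2: the weight of one window.** Fix $q$, and put
$$r_k=\max_{1\le j\le\ell}\frac{a_{k+j}}{a_k},\qquad z_k=r_ke^{Y_k}\tau_{kq}^{-2}\ge r_k.$$
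By (5), $\|x_{k+j}\|\le a_{k+j}/\varepsilon$. If $\chi_k=1$, then $r_k\ge1$ and $\|\hat X_k\|\le c(\|x_k\|+\sigma)\le c\sigma/\varepsilon$. So $\|y_k\|\le cr_k/\varepsilon$ for either value of $\chi_k$.

Furthermore, $r_k\ge\varepsilon\|x_{k+1}\|/a_k\ge\varepsilon e^{-Y_k}$, and hence $\max\{r_k,\varepsilon\}\le r_ke^{Y_k}$.

Let $M\ge1$ be a constant to be chosen. The lower bound for $h$ in (15) decreases in $\nu$. If $r_k\le M$, evaluating it at $\nu=cr_k/\varepsilon$ gives
$$\tau_{kq}h(\|y_k\|)\ge\frac{\tau_{kq}\sqrt\varepsilon}{c(M)\sqrt{\max\{r_k,\varepsilon\}}}\ge\frac{\sqrt\varepsilon}{c(M)\sqrt{z_k}},$$
where $c(M)$ may also depend on $M$. Since $\sqrt{M/z}\ge\frac12\log(M/z)$, we obtain
$$\tau_{kq}h(\|y_k\|)\ge\frac{\sqrt\varepsilon}{2c(M)\sqrt M}\,(\log M-\log z_k). \tag{23}$$
If $r_k>M$, the right side is negative. So (23) holds for every $k\in\mathcal I$.

**Step 3: a telescoping chain.** Let $k_0=\min\mathcal I$. As long as $k_j\in\mathcal I$, let $k_{j+1}$ maximize $a_k$ over $k_j<k\le k_j+\ell$. Let $k_p$ be the first point outside $\mathcal I$. It still lies in epoch $i$, and $p\ge N/(2\ell)$.

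By construction, $r_{k_j}=a_{k_{j+1}}/a_{k_j}$. Using (13), (7) and $a_{k_0}\ge\sigma$,
$$\sum_{j<p}\log r_{k_j}=\log\frac{a_{k_p}}{a_{k_0}}\le\kappa N+\log c.$$
The summands in (22) are nonnegative. Hence $\sum_{j<p}\log z_{k_j}\le c_1N$, with $c_1$ independent of $M$.

Choose $\log M=4\ell c_1$ and sum (23) along the chain. The remaining terms of $S_q$ are nonnegative, so
$$S_q\ge\frac{\sqrt\varepsilon}{2c(M)\sqrt M}\,(2c_1N-c_1N).\qquad∎$$

## Appendix C. Proof of Lemma 3

**Step 1: a martingale identity.** Fix the past at time $k\in\mathcal I$, and fix $\xi_{k+1},\dots,\xi_{k+\ell-1}$. By Assumption 2, changing $\xi_k$ does not change $w$. Thus, for $1\le j\le\ell$,
$$x_{k+j}=a_kG_j\xi_k+\sum_{l=1}^{j-1}a_{k+l}G_{j-l}\xi_{k+l}+(\text{terms not involving }\xi_k).$$
The one-step state map is $c$-Lipschitz. So $x_{k+l}$ is $ca_k$-Lipschitz in $\xi_k$, and $a_{k+l}$ is $c\varepsilon a_k$-Lipschitz. Hence $y_k$ is Lipschitz in $\xi_k$, and almost everywhere
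$$\partial y_k/\partial\xi_{kq}=g_q-\chi_kg_q^\circ+b_{kq},\qquad\|b_{kq}\|\le c\varepsilon.$$

For Lipschitz $\varphi$, integration by parts gives $\int_{-1}^1s\varphi(s)\,ds=\int_{-1}^1\frac{1-s^2}2\varphi'(s)\,ds$. Therefore
$$Z_{kq}:=\psi(y_k)\xi_{kq}-\tau_{kq}\nabla\psi(y_k)\,\partial y_k/\partial\xi_{kq}$$
satisfies $\mathbb E[Z_{kq}\mid\mathcal F_k]=0$. Substituting in (10),
$$H_q(\hat g_q-g_q)=\sum_{k\in\mathcal I}Z_{kq}+\sum_{k\in\mathcal I}\tau_{kq}\nabla\psi(y_k)b_{kq}. \tag{24}$$

Each $Z_{kq}$ is $\mathcal F_{k+\ell}$-measurable. The indices in one residue class modulo $\ell$ thus give a martingale difference sequence. Suppose $\|Z_{kq}\|\le\bar Z$ for an $\mathcal F_{t_i}$-measurable $\bar Z>0$, and define
$$\zeta_i=\max_q\Big\|\sum_{k\in\mathcal I}Z_{kq}\Big\|^2\Big/\big(N\bar Z^2\big).$$
Azuma's inequality, applied to each coordinate and residue class, gives the stated tail bound. We choose $\bar Z$ separately for the two kinds of epoch.

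**Step 2: epochs that are not quiet.** By (15), we can take $\bar Z=c\varepsilon^{-1/2}$, and $H_q\succeq S_qI$. By (15) and (16), the last sum in (24) has norm at most $c\varepsilon(4S_q+\sqrt\varepsilon N)\le c\varepsilon S_q$. Since $\varepsilon^2\sqrt N=1$,
$$\|\hat g_q-g_q\|\le\frac{c\,\varepsilon^{-1/2}\sqrt{N\zeta_i}}{\sqrt\varepsilon\,N}+c\varepsilon\le c\varepsilon(1+\sqrt{\zeta_i}). \tag{25}$$

**Step 3: quiet epochs.** Here $t_i\ge2(c_*-1)N_0$, and (7) gives $\|x_0\|\le\sigma e^{\kappa N_0}$. For large $c_*$, we have $\lambda^{t_i}\|x_0\|\le\sigma$. Then (13) yields
$$\varepsilon\|x_k\|\le cN^{-1/4}(2\sigma+\delta)\le3c\,c_*^{-1/4}\sigma\le\sigma$$
throughout the epoch, for all values of its probes. This fixes $c_*$. Consequently $a_k=\sigma$, $\chi_k=1$, $K_k=\bar K_k$ and $b_{kq}=0$.

The prediction error starts at zero and obeys
$$x_{k+j+1}-\hat x_{j+1}=(\hat A+\hat BK)(x_{k+j}-\hat x_j)+(\Theta-\hat\Theta_i)(u_{k+j};x_{k+j})+w_{k+j}.$$
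Since $\|(u_{k+j};x_{k+j})\|\le c\sigma/\varepsilon$, we get
$$\|y_k\|\le\bar y:=c\,(\mathrm{SNR}^{-1}+\Delta_i/\varepsilon).$$
Quietness and $\Delta_i\le1$ imply $\varepsilon\bar y\le c$.

The function $\nu\omega(\nu)$ is increasing and at least $\min\{1,\nu\}/3$. Also, $\|g_q-g_q^\circ\|\le c\Delta_i\le c\min\{1,\bar y\}$. We may therefore take $\bar Z=c\,\bar y\,\omega(\bar y)$. By (15) and the second part of (16), $H_q\succeq N\omega(\bar y)I/c$. So (24) gives
$$\|\hat g_q-g_q\|\le c\,\bar y\sqrt{\zeta_i/N}\le c\sqrt{\zeta_i}\Big(\frac1{\mathrm{SNR}\sqrt N}+\varepsilon\Delta_i\Big). \tag{26}$$
Because $\varepsilon\bar y\le c$, the final bound in (25) holds here too.

**Step 4: from responses to the model.** Let $D^*$ and $X_1^*$ be the matrices $\bar D$ and $\bar X_1$ formed with the true $G$. Then $X_1^*=\Theta D^*$, and
$$D^*=\begin{bmatrix}I&K\\0&I\end{bmatrix}\begin{bmatrix}I&0\\0&[G_1\ \cdots\ G_n]\end{bmatrix}.$$
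Feedback preserves controllability, so compactness gives $\sigma_{\min}(D^*)\ge1/c$.

If $\zeta_i\le\theta\sqrt N$, then $\|\hat G-G\|\le c(\varepsilon_0+\sqrt\theta)$. For small $\theta$ and large $N_0$, the matrix $\bar D$ therefore has full row rank and $\|\bar D^\dagger\|\le c$. Hence
$$\Delta_{i+1}=\|(\bar X_1-\Theta\bar D)\bar D^\dagger\|\le c\|\hat G-G\|.$$
Finally, choose $\theta$ small and $N_0$ large enough that $c(\varepsilon_0+\sqrt\theta)\le\bar r$ and $c\sqrt\theta\le1/4$. Then (17) and (18) follow from (25) and (26). ∎

## Appendix D. Proof of Theorem 1

Let $\Omega$ be the event that (16) and $\zeta_i\le\theta\sqrt{N_i}$ hold in every epoch. By (17), each such epoch makes the next one admissible, so this definition makes sense inductively. Summing over the first epoch that fails,
$$\mathbb P(\Omega^c)\le\sum_{i\ge0}\big((m+1)e^{-N_i}+ce^{-\theta\sqrt{N_i}/c}\big).$$
This is at most $e^{-\sqrt{N_0}/c}$ for a larger $c$ and $N_0\ge c$.

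Lemma 1 gives the stability claims on $\Omega$. Lemma 3 gives $\mathbb E[\mathbf 1_\Omega\zeta_i]\le c$. By (17), $\mathbb E[\mathbf 1_\Omega\sum_i\Delta_{i+1}^2]\le c\sum_i\varepsilon_i^2<\infty$. Thus $\Delta_i\to0$ almost surely on $\Omega$, and (14) and (6) give $K_k\to K^\star$.

Let $I=i(T-1)$. If $I=0$, the regret bounds follow from Lemma 1 and $T\le2N_0$. Otherwise, $N_I\le t_I<T$. Let $\mathcal Q$ be the set of quiet epochs in $\{0,\dots,I\}$, and let $\mathcal N$ be the remaining ones.

By (14), $N_id_i^2\le cN_i\Delta_i^2+\frac14N_{i-1}d_{i-1}^2$. Summing this recursion, and using (6) and (14), we obtain on $\Omega$
$$\sum_{k<T}\|K_k-K^\star\|_F^2\le cN_0+c\sum_{i=1}^IN_i\Delta_i^2+c\sum_{i\in\mathcal N}\sqrt{N_i}.$$
Lemma 3 gives
$$N_{i+1}\Delta_{i+1}^2\le\begin{cases}c(1+\zeta_i)\sqrt{N_i},&i\in\mathcal N,\\ c\,\zeta_i\,\mathrm{SNR}^{-2}+\frac14N_i\Delta_i^2,&i\in\mathcal Q.\end{cases}$$
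Sum over $i<I$, absorb the terms with coefficient $1/4$, and take expectations. Since $0\notin\mathcal Q$, this yields
$$T\,\mathbb E[\mathbf 1_\Omega\mathrm{Regret}_T]\le c\|U\|\Big(N_0+\sum_{i\in\mathcal N}\sqrt{N_i}+\sum_{i\in\mathcal Q}\mathrm{SNR}^{-2}\Big).$$

Outside the bounded case, $\mathcal Q$ is empty and the first sum is at most $c\sqrt T$. This gives (19).

In the bounded case, put $z=\mathrm{SNR}^2\sqrt T$. Since $\min\{z,1\}\le\log(1+z)/\log2$,
$$\sum_{i\in\mathcal N}\sqrt{N_i}\le c\min\{\sqrt T,\ \sqrt{N_0}+\mathrm{SNR}^{-2}\}\le c(N_0+\Lambda_T).$$
Every $i\in\mathcal Q$ satisfies $\mathrm{SNR}^{-4}\le N_i\le T$. So either $\mathcal Q$ is empty, or $z\ge1$ and $|\mathcal Q|\le1+2\log_2z\le c\log(1+z)$. This proves (20). It also proves (19) in the bounded case, because $\Lambda_T\le\sqrt T$. ∎

## Appendix E. Proof of Theorem 2

**Step 1: the family.** For (21), the Riccati equation $P=1+\alpha^2P/(1+b^2P)$ has the solution $P=2$. Hence
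$$K^\star(b)=-\frac b{\alpha(b)}=-\alpha'(b),\qquad\Big|\frac{dK^\star}{db}\Big|=\frac1{2\alpha(b)^3}\in[\tfrac12,2].$$
The cost identity in Appendix A gives $C(K)-C^\star\ge U(K-K^\star)^2$. Put
$$L_t(b)=\mathbb E_b\big[\mathbf 1_{\Omega_b}(K_t-K^\star(b))^2\big],\qquad\mathcal R=\sup_b\sum_{t<T}L_t(b).$$
It suffices to bound $\mathcal R$ from below. Let $S=\sqrt T$ in case (a), and $S=\varrho\sqrt T$ in case (b). If $\mathcal R>S$, the claim holds, so assume $\mathcal R\le S$.

On $\Omega_b$ we have $|x_k|/\delta_k\le X$, where $X=M(1+\mathrm{SNR})$ in case (a) and $X=M/\varrho$ in case (b).

**Step 2: two nearby plants.** Fix $t<T$ and two parameters $b$ and $b'=b+r$ in $[1/4,1/2]$. For a given history, the conditional means of $x_{k+1}$ under the two plants differ by
$$\mu_k=(\alpha(b')-\alpha(b))x_k+ru_k=r\big[(K_k-K^\star(\tilde b))x_k+p_k\big]$$
for some $\tilde b\in[b,b']$.

By Markov's inequality, with $\mathbb P_b$-probability at least $3/4$, both $\Omega_b$ and $\sum_{k<T}(K_k-K^\star(b))^2\le8S$ hold. In that case,
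$$\sum_{k<t}\frac{\mu_k^2}{\delta_k^2}\le3r^2\Big[X^2(8S+4r^2t)+\sum_{k<t}\frac{\sigma^2}{\delta_k^2}\Big]. \tag{27}$$
We claim that, if $t=0$ or the right side of (27) is at most $1/64$, then
$$L_t(b)+L_t(b')\ge r^2/64. \tag{28}$$

Let $\tilde{\mathbb P}$ be the law of the process that uses plant $b'$ at step $k$ if $\sum_{j\le k}\mu_j^2/\delta_j^2\le1/64$, and plant $b$ otherwise. Its mean shifts $\tilde\mu_k$ relative to plant $b$ satisfy $\sum_k\tilde\mu_k^2/\delta_k^2\le1/64$ on every path.

The square root of the noise density is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/(4\delta_k^2)$. The one-step Hellinger affinity between $\mathbb P_b$ and $\tilde{\mathbb P}$ is therefore at least $1-\pi^2\tilde\mu_k^2/(8\delta_k^2)$.

Since $\tilde\mu_k$ is determined by the seed and $x_0,\dots,x_k$, backward induction bounds the affinity of the conditional laws from time $k$ to time $t$ below by
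$$1-\frac{\pi^2}8\Big(\frac1{64}-\sum_{j<k}\frac{\tilde\mu_j^2}{\delta_j^2}\Big).$$
Total variation is at most $\sqrt{2(1-\text{affinity})}$. Taking $k=0$, the two laws of the seed and $x_0,\dots,x_t$ are within $\pi/16<1/4$.

Let $\pi_b=\mathbb P_b(|K_t-K^\star(b)|\ge r/4)$, and define
$$\mathcal A=\Big\{\sum_{k<t}\mu_k^2/\delta_k^2\le\tfrac1{64},\ \ |K_t-K^\star(b)|<r/4\Big\}.$$
The laws $\tilde{\mathbb P}$ and $\mathbb P_{b'}$ agree on $\mathcal A$. On $\mathcal A$ we also have $|K_t-K^\star(b')|\ge r/4$. Hence
$$\pi_{b'}\ge\tilde{\mathbb P}(\mathcal A)\ge\mathbb P_b(\mathcal A)-\tfrac14\ge\tfrac12-\pi_b.$$
Removing $\Omega_b^c$ and $\Omega_{b'}^c$ costs at most $1/4$ in total probability. This proves (28).

**Step 3: averaging.** For a set of times $t$, let $r_t\le1/8$ be powers of two for which the claim applies. Consider the multiples of $\min_tr_t$ in $[1/4,1/2)$. For each $t$, this grid splits into pairs $(b,b+r_t)$. Averaging (28) over the grid and summing over $t$ gives
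$$\mathcal R\ge\frac1{128}\sum_tr_t^2. \tag{29}$$
Put $c_0=1/(192(24M^2+2))$.

In case (a), for $\sqrt T\le t<T$, let $r_t$ be the largest power of two with $r_t^2\le c_0/(\mathrm{SNR}^2t+\sqrt T)$. Then $r_t^2t\le S$ and $X^2S\le2M^2(\mathrm{SNR}^2t+\sqrt T)$. So the right side of (27) is at most $3c_0(24M^2+1)\le1/64$. Furthermore,
$$\sum_{\sqrt T\le t<T}\frac1{\mathrm{SNR}^2t+\sqrt T}\ge\int_{\sqrt T}^T\frac{dt}{\mathrm{SNR}^2t+\sqrt T}-1=\Lambda_T-\frac{\log(1+\mathrm{SNR}^2)}{\mathrm{SNR}^2}-1\ge\Lambda_T-2.$$
Thus (29) gives $\mathcal R\ge c_0(\Lambda_T-2)/512$. Applying (29) to the single time $t=0$, with $r_0=1/8$, gives $\mathcal R\ge2^{-13}$. Together, these bounds imply $\mathcal R\ge c_M(1+\Lambda_T)$.

In case (b), for every $t<T$, let $r_t$ be the largest power of two with $r_t^2\le c_0\varrho/\sqrt T$. Then $r_t^2\le c_0$, $r_t^2t\le S$ and $\sum_k\sigma^2/\delta_k^2\le2$. The right side of (27) is at most $3c_0(12M^2+2)\le1/64$. By (29), $\mathcal R\ge c_0\varrho\sqrt T/512$. ∎
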